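# Benign overfitting with more samples than dimensions: rounded versus sharp ReLU on a Gaussian mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Known proofs of benign overfitting for two-layer networks trained from small initialization need the dimension $p$ to be at least proportional to the sample size $n$. Frei, Chatterji and Bartlett, and later Xu and Gu, asked whether it is enough for the number of parameters $mp$ to be much larger than $n$. We show that the answer depends on the corner of the activation.

We study small-step gradient descent on the logistic loss, with a fixed, balanced output layer. The data form a balanced sample from a well-separated two-cluster Gaussian mixture whose signal coordinate is scaled to unit size. A fixed fraction of the labels is flipped independently of the noise, and $p\cdot\mathrm{polylog}\le n\le p^2/\mathrm{polylog}$.

If the activation is a quadratic polynomial on $[-\tau,\tau]$, as is a ReLU with a rounded corner, then $\tau^2mp\ge n\cdot\mathrm{polylog}$ suffices. Throughout a long but finite time window, the network fits every label, has negligible test error, and is far from its initialization. For the rounded ReLU with fixed $\tau$, this width is optimal up to logarithms. For ReLU and leaky ReLU themselves, with an initialization on the scale of one gradient step, every flipped label stays unfitted forever after a short initial phase, at any width.

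## 1 INTRODUCTION

A model overfits benignly when it fits noisy labels exactly and still predicts well. A linear model can do this only if its dimension exceeds the sample size (Bartlett et al., 2020). A network has a second source of parameters, its width, so it ought to be able to overfit benignly with far more samples than dimensions.

Beyond the lazy regime, the theory has not yet used this second source. Frei et al. (2022) proved benign overfitting for two-layer networks with smooth leaky activations on a noisy mixture, and Xu and Gu (2023) extended the theorem to non-smooth activations such as ReLU. Both papers assume $p\gtrsim n^2\log n$. The inputs are then almost orthogonal, and a linear classifier fits any labels. Both papers end with the following question, which is the first open problem of Xu and Gu:

- Can the assumption on $p$ be replaced by $mp\gg n$, where $m$ is the width?

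For $n\gg p$ the noisy sample is not linearly separable. A network with small weights is nearly linear on each cluster, so training has to create the nonlinear features that store the noise, without damaging the classifier.

We answer the question for a balanced, normalized Gaussian mixture with $p\ll n\ll p^2$, using the step sizes and initializations of those papers. There are two opposite answers:

- If the corner of the ReLU is rounded quadratically on $[-\tau,\tau]$, gradient descent overfits benignly once $\tau^2mp\ge n\cdot\mathrm{polylog}$.
- If the corner is sharp, gradient descent does not interpolate, whatever the width.

The radius $\tau$ may tend to zero, so the two activations can be uniformly within $o(1)$ of each other. Xu and Gu showed that smoothness is irrelevant for $p\gg n^2$. In our regime it decides whether the width can be used at all.

### 1.1 Related Works

Benign overfitting beyond lazy training has been established for convolutional networks (Cao et al., 2022), for stationary points of margin maximization (Kornowski et al., 2023), and for XOR clusters (Xu et al., 2023), always with nearly orthogonal inputs. Karhadkar et al. (2024) lowered the requirement to $p=\Omega(n)$ for leaky ReLU and the hinge loss. Montanari and Zhong (2022) reached $mp\ge n\cdot\mathrm{polylog}$ for the network linearized at its initialization.

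Montanari and Urbani (2025) used dynamical mean field theory to predict that, for large $n/p$, a wide network learns first and memorizes much later. Theorem 3.1 proves slow memorization in a different model. For quadratic networks with $n\asymp p^2$, Erba et al. (2025) describe regularized minimizers and Martin et al. (2026) study gradient flow.

The closest precedent for our negative result is Boursier and Flammarion (2025). Building on the alignment of small ReLU neurons (Maennel et al., 2018), they proved that gradient flow fails to interpolate a linear regression task when $n\gtrsim p^3\log p$. They also note that this obstruction is specific to (leaky) ReLU. Theorem 3.2 rests on the same mechanism.

We borrow three ideas. Growth from small initialization is a power iteration (Stöger and Soltanolkotabi, 2021). The losses of different samples should be kept comparable (Chatterji and Long, 2021; Frei et al., 2022). Dependence between the iterates and the data can be handled by comparing nearby runs (Ma et al., 2020; Stöger and Zhu, 2025). Two further ingredients are needed:

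- A stability estimate that survives memorization. A direct Grönwall argument loses the whole growth factor of the weights, while ours loses only logarithms.
- A proof that the residuals do not create an unstable direction. We obtain it, along with control of every training margin, by combining stability with three symmetries of the problem.

### 1.2 Basic Notations

For $\xi,\xi'\in\mathbb R^n$ let $\langle\xi,\xi'\rangle_n=\frac1n\sum_i\xi_i\xi_i'$, with norm $\|\cdot\|_n$, and let $\bar\xi=\frac1n\sum_i\xi_i$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The constants in $\lesssim,\asymp,O(\cdot)$, and the constant $c>0$, depend only on the fixed numbers $\eta,\sigma_1,\sigma_2,\gamma$ below. We usually omit the time index and mark the next iterate by a superscript $+$.

## 2 PROBLEM FORMULATION

The network is
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad W=(w_1,\dots,w_m)\in\mathbb R^{p\times m}.$$
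The width $m$ is even. Half of the $a_j$ equal $1$, the others equal $-1$, and they are not trained.

**Activation.** A *sharp* activation is $\sigma(u)=\max(u,\gamma u)$ with $\gamma\in[0,1)$, where we set $\sigma'(0)=(1+\gamma)/2$. An activation is *locally quadratic* if
$$\sigma(u)=\sigma_1u+\frac{\sigma_2}{2\tau}u^2\qquad\text{for }|u|\le\tau. \tag{1}$$
Here $\sigma_1,\sigma_2>0$ are fixed, while $\tau\in(0,1]$ may depend on $n$. The behavior outside $[-\tau,\tau]$ plays no role.

The main example is the *rounded ReLU*, which has $\sigma_1=\frac{1+\gamma}2$ and $\sigma_2=\frac{1-\gamma}2$ and is continued along its tangent lines. It is uniformly within $\tau/4$ of the sharp activation. For $\gamma>0$ it is the smoothed leaky ReLU of Frei et al. (2022). Hard-swish is another example.

**Initialization.** The $w_j^{(0)}$ are independent $\mathcal N(0,\omega^2I_p)$ vectors.

**Data Model.** Let $\kappa\in[0,1]$ and $\Sigma=I-(1-\kappa^2)\mu\mu^\top/\|\mu\|^2$. The inputs are
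$$x_i=y_i^\star\mu+z_i,\qquad z_i\sim\mathcal N(0,\Sigma)\text{ independently}.$$
Half of the clean labels $y_i^\star$ equal $1$ and half equal $-1$. Fix $\eta\in(0,1/2)$. In each cluster exactly $\eta n/2$ labels are flipped, independently of the $z_i$ and of $W^{(0)}$, giving the observed labels $y_i$. We treat all labels as deterministic. The value of $(y_i^\star,y_i)$ divides the sample into four *groups*.

*Remark 1.* The case $\kappa=1$ is the isotropic mixture. The case $\|\mu\|=1$, $\kappa\ll1$ arises from a well-separated isotropic mixture by scaling its signal coordinate to unit size. This essentially whitens the data, since then $\mathsf E xx^\top=I+\kappa^2\mu\mu^\top$.

**Training.** With $\ell(u)=\log(1+e^{-u})$ and $\hat L(W)=\frac1n\sum_i\ell(y_if_W(x_i))$, we run
$$W^{(t+1)}=W^{(t)}-\alpha\nabla\hat L(W^{(t)}).$$

**Generalization.** Let $p_{\sf err}(W)=\mathsf P(yf_W(y\mu+z)\le0)$, where $y$ is a uniform sign and $z\sim\mathcal N(0,\Sigma)$.

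**Assumption on Parameters.** Let $\Lambda$ be any number with $\Lambda\ge\log\frac{mn}{\alpha\omega}$. For the positive result we assume, for a large constant $C$,
$$n\ge\Lambda^Cp,\qquad p^2\ge\Lambda^Cn,\qquad \tau^2mp\ge\Lambda^Cn, \tag{2a}$$
$$\|\mu\|=1,\qquad\kappa\le\Lambda^{-C}, \tag{2b}$$
$$\alpha\le p^{-2},\qquad\omega\le1/\sqrt{mp}. \tag{2c}$$
Condition (2c) is implied by the step size and initialization assumptions of Xu and Gu (2023).

## 3 MAIN RESULTS

**Theorem 3.1.** *Let $\sigma$ be locally quadratic. There are constants $C,C_0$, depending only on $\eta,\sigma_1,\sigma_2$, such that under (2a)–(2c) the following holds with probability at least $1-e^{-\Lambda}$. For every $t$ with*
$$t_*:=\frac{C_0\Lambda\tau}{\alpha}\sqrt{\frac{mn}p}\ \le\ t\ \le\ e^\Lambda:$$

1. *(Perfect fitting) $y_if_{W^{(t)}}(x_i)>0$ for all $i$, and $\hat L(W^{(t)})\le t_*/t$.*
2. *(Generalization) $p_{\sf err}(W^{(t)})\le e^{-\Lambda}$.*
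3. *(Non-laziness) $\|W^{(t)}\|_F^2\ge C_0^{-1}\tau\sqrt{mn/p}\ge\Lambda^C$, whereas $\|W^{(0)}\|_F^2\le8$.*

The time window is nonempty, because $t_*\le mn/\alpha\le \omega e^\Lambda$. If (2a) and (2b) hold with polynomial room, $\Lambda$ can be a small power of $p$. The window then has length $\exp(p^{c})$, the test error is at most $\exp(-p^c)$, and $\omega$ may be any negative power of $p$ allowed by (2c).

**Theorem 3.2.** *Let $\sigma$ be sharp. There is a constant $C$, depending only on $\eta,\gamma$, with the following property. Suppose that $\Lambda\ge\log(n/\alpha)$ and*
$$\|\mu\|\ge\max(1,C\kappa\Lambda),\qquad\min(p,n/p)\ge(\Lambda\|\mu\|)^C,\qquad\alpha\le p^{-2}.$$
*Then, with probability at least $1-e^{-\Lambda}$ over the sample, for every even $m$ and every initialization with $\max_j\|w_j^{(0)}\|\le2\alpha/\sqrt m$,*
$$y_i^\star f_{W^{(t)}}(x_i)>0\qquad\text{for all }i\text{ and all }t\ge p.$$
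*In particular, the training error equals $\eta$ from step $p$ onward.*

The Gaussian initialization with $\omega\le\alpha/\sqrt{mp}$ used by Xu and Gu meets the hypothesis with probability at least $1-me^{-p/2}$. So, for large $C$, both theorems apply to the same data, width, step size and initialization. Theorem 3.2 also covers the isotropic mixture.

### 3.1 Comparison with Previous Works

Theorem 3.1 replaces the conditions $p\gtrsim n^2\log n$ (Frei et al., 2022; Xu and Gu, 2023) and $p\gtrsim n$ (Karhadkar et al., 2024) by a count of parameters, and allows $p$ to be as small as $\sqrt n\cdot\mathrm{polylog}$. Its assumptions on the data and the activation are narrower than those of Xu and Gu.

For the rounded ReLU with fixed $\tau$, the width is optimal up to logarithms. Such networks realize at most $\exp(O(mp\log(mn)))$ sign patterns on $n$ given points (Bartlett et al., 1998), while there are $e^{\Omega(n)}$ possible sets of flipped labels. Hence, if $mp\le cn/\log n$, with high probability no weights interpolate.

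Compared with Boursier and Flammarion (2025), Theorem 3.2 treats classification, discrete steps and a fixed output layer. For the normalized mixture it needs $n\ge p\cdot\mathrm{polylog}$ rather than $n\gtrsim p^3\log p$.

## 4 ANALYSIS

For a locally quadratic activation, the linear part of the network learns the signal quickly. The residual then keeps a nearly fixed direction, and the differences between neurons perform a power iteration with a fixed random matrix. That matrix has many eigenvalues near its spectral edges. The quadratic form that is learned is therefore spread over many directions, which makes it small on a fresh input although it is large on the training inputs. The main work is to show that feedback through the residuals preserves this picture.

In Sections 4.1–4.5 we assume the hypotheses of Theorem 3.1.

### 4.1 Coordinates

Put
$$K=\Lambda^C,\quad\rho=\frac np,\quad r=\min(m,p),\quad\varepsilon=\frac{\sigma_2}{\tau\sqrt m},\quad H=\frac{\sqrt\rho}\varepsilon.$$
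By (2a),
$$\rho\ge K,\quad r\ge K\rho,\quad\varepsilon\sqrt\rho\lesssim K^{-1/2},\quad H\gtrsim K^{1/2}\rho,\quad\Lambda\ge\log K\gtrsim C. \tag{3}$$
We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\Lambda^{C'}Y$ with $C'$ depending only on $\eta,\sigma_1,\sigma_2$. No implied constant or exponent depends on $C$, which is chosen last. Thus $O_\prec(K^{-c})$ is smaller than any required power of $1/\Lambda$.

We analyze the network in which (1) holds on all of $\mathbb R$. Its preactivations will stay inside $(-\tau,\tau)$, so it has the same trajectory as the original network. Let
$$\theta=\frac1{\sqrt m}\sum_ja_jw_j,\qquad\varphi=\frac1{\sqrt m}\sum_jw_j,\qquad v_j=w_j-\frac{a_j\theta+\varphi}{\sqrt m}.$$
Let $V=(v_j)_j$, let $V_\pm$ consist of its columns with $a_j=\pm1$, and let $J=\operatorname{diag}(a_j)$. Then $\|W\|_F^2=\|\theta\|^2+\|\varphi\|^2+\|V\|_F^2$ and
$$f_W(x)=\sigma_1\langle\theta,x\rangle+\frac\varepsilon2x^\top WJW^\top x,\qquad WJW^\top=\theta\varphi^\top+\varphi\theta^\top+VJV^\top. \tag{4}$$

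Write $f_i=f_W(x_i)$, $g=-\ell'$ and $\lambda_i=y_ig(y_if_i)$. For $\xi\in\mathbb R^n$ let
$$b_\xi=\frac1n\sum_i\xi_ix_i,\qquad A_\xi=\frac1n\sum_i\xi_ix_ix_i^\top,\qquad A=A_\lambda.$$
Gradient descent becomes
$$\theta^+=\theta+\alpha(\sigma_1b_\lambda+\varepsilon A\varphi),\qquad\varphi^+=\varphi+\alpha\varepsilon A\theta,\qquad V_\pm^+=(I\pm\alpha\varepsilon A)V_\pm. \tag{5}$$

The vectors $y^\star$ and $\psi=\frac{y-(1-2\eta)y^\star}{2\sqrt{\eta(1-\eta)}}$ are orthonormal for $\langle\cdot,\cdot\rangle_n$, and $y_i\psi_i\asymp1$. Define
$$\hat g=\langle\lambda,\psi\rangle_n>0,\quad\beta=\langle\lambda,y^\star\rangle_n,\quad\lambda^\flat=\hat g\psi+\beta y^\star,\quad G=\tfrac{\sqrt\rho}2A_\psi,\quad G_\star=\tfrac{\sqrt\rho}2A_{y^\star}.$$
Thus $\lambda^\flat$ is obtained from $\lambda$ by averaging $g(y_if_i)$ separately over the clean and the flipped samples. The clock of the power iteration is given by
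$$h=\frac{2\alpha\hat g}H=\frac{2\alpha\varepsilon\hat g}{\sqrt\rho},\qquad S(t)=\sum_{s<t}h(s),\qquad\nu=\omega\sqrt p\,e^{S},\qquad N=\frac{m\nu^2}H.$$
Here $\nu$ will be the size of a column of $V$, and $N$ the margin that $V$ produces. Note that $e^{-2\Lambda}\lesssim N(0)\lesssim K^{-3/2}$.

Finally, $M_c$ and $M_f$ denote the averages of $y_if_i$ over the clean and the flipped samples, and $Q=\frac\varepsilon2(\|V_+\|_F^2-\|V_-\|_F^2)$.

### 4.2 Good Event

Let $\mathcal E$ be the event that the following hold, with suitable fixed constants.

**(E1)** For each group $I$, $\ \big\|\frac1{|I|}\sum_Iz_iz_i^\top-\Sigma\big\|+\big\|\frac1{|I|}\sum_Iz_i\big\|\lesssim\rho^{-1/2}$. For every set $I$ of samples and every unit vector $v$, $\ \sum_I\langle v,z_i\rangle^2\lesssim p+\Lambda|I|$.

**(E2)** For every $I$ with $|I|\ge p$ and all signs $\xi_i$, one can write $\sum_I\xi_i(x_ix_i^\top-I_p)=B_1+B_2$ with $\|B_1\|\lesssim\sqrt{p|I|}$ and $\|B_2\|_F\lesssim\Lambda|I|$.

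**(E3)** $\|sG+s'G_\star\|\le(1+1/\Lambda)\sqrt{s^2+s'^2}$ for all $s,s'\in\mathbb R$.

**(E4)** At time $0$, each $w\in\{\theta,\varphi,v_1,\dots,v_m\}$ satisfies $\|w\|\le2\nu$ and $\max_i|\langle w,x_i\rangle|\le\Lambda\nu$. Moreover $\|V\|\lesssim\nu\sqrt{m/r}$ and $\|\Pi_\pm V_\pm\|_F\ge\sqrt m\nu/\Lambda$, where $\Pi_\pm$ is the spectral projection of $\pm G$ on $[1-1/\Lambda,\infty)$.

**Lemma 4.1.** $\mathsf P(\mathcal E)\ge1-e^{-2\Lambda}$.

The proof is in Appendix A.

### 4.3 Regular Trajectories

An iterate is *regular* if the following hold.

**(R1)** $|Q|\le K^{-1/5}$, and each margin $y_if_i$ is within $K^{-1/5}$ of $M_c$ or $M_f$, according to whether $i$ is clean or flipped.

**(R2)** $\|A-A_{\lambda^\flat}\|+|\bar\lambda|\le K^{-1/6}\hat g/\sqrt\rho$.

**(R3)** For all $i,j$, $\ |\langle v_j,x_i\rangle|\le\Lambda^2\nu$ and $|\langle\theta,x_i\rangle|+|\langle\varphi,x_i\rangle|\le\Lambda^2(1+\|\theta\|+\|\varphi\|)$.

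**(R4)** $\|\Sigma^{1/2}\theta\|\le K^{-1/4}$.

Condition (R2) excludes unstable directions. It is stronger, by nearly a factor $\sqrt\rho$, than what (R1) implies. Let $\mathcal R_t$ be the event that $\mathcal E$ holds and the iterates $0,\dots,t$ are regular.

**Lemma 4.2.** *Let $t\le e^\Lambda$. On $\mathcal R_t$ the following hold up to time $t$.*

*(a) $N\le\Lambda^5$, $S\le2\Lambda$ and $\|\theta\|+\|\varphi\|\le\Lambda^7$. Also $\|w_j\|+|\langle w_j,x_i\rangle|\prec K^{-1/4}\tau$ and $\|w_j^+-w_j\|\lesssim\alpha\hat g/\sqrt m$.*

*(b) All margins are at least $-O(1)$ and differ from each other by $O(1)$. Hence $|\lambda_i|\asymp\hat g\asymp\hat L(W)$.*

*(c) $\|A\|\lesssim\hat g/\sqrt\rho$, and $\sum_{s\le t}\big(\|\alpha\varepsilon A-hG\|+\alpha\varepsilon|\bar\lambda|\big)\prec K^{-1/6}$.*

*(d) $\|v_j\|\lesssim\nu$, $\ \|V\|\lesssim\nu\sqrt{m/r}$ and $\|V_\pm\|_F\gtrsim\sqrt m\nu/\Lambda$.*

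*(e) If $N\ge K^{-1/2}$, then $\langle G,VJV^\top\rangle\ge(1-O(1/C))\|V\|_F^2$.*

*(f) Up to errors $O_\prec(K^{-1/2})$,*
$$\sqrt{\eta(1-\eta)}\,(M_c+M_f)=\frac{\langle G,VJV^\top\rangle}H,\qquad(1-\eta)M_c-\eta M_f=\sigma_1\langle\theta,\mu\rangle+\frac{\langle G_\star,VJV^\top\rangle}H.$$

The proof is in Appendix B.

### 4.4 Stability

Write $z_i=\Sigma^{1/2}\zeta_i$. The whole run is a function of the standard Gaussian vector $\Xi=(\zeta_1,\dots,\zeta_n,W^{(0)}/\omega)$. Primes refer to the run generated by a second point $\Xi'$, and $\delta X=X-X'$.

**Lemma 4.3.** *Let $t\le e^\Lambda$, $0<u\le\Lambda\sqrt p$, $K^{-1/4}\le\vartheta\le1$ and $d=\vartheta u/\sqrt n$. Let $\Xi,\Xi'\in\mathcal R_t$ with $\|\delta\Xi\|\le u$. Suppose that, up to time $t$,*
$$k:=\frac1n\sum_i\lambda_i'\,\delta x_i\quad\text{satisfies}\quad\|k\|\lesssim\hat g'd. \tag{6}$$
*Then, up to time $t$, we have $\hat g'\asymp\hat g$, $\nu'\asymp\nu$ and*
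$$\|\delta f\|_n+\|\delta\theta\|+|\delta Q|+\frac{N\|\delta V\|_F}{\sqrt m\nu}\prec d.$$

The proof is in Appendix C. Only the two endpoints are assumed regular, not the segment between them. This allows us to use the lemma at distances as large as $\sqrt p$.

### 4.5 Regularity from Symmetry

For a standard Gaussian measure and Borel sets at distance at least $u$ from each other, Maurey's (1991) inequality gives
$$\mathsf P(\mathcal A_1)\,\mathsf P(\mathcal A_2)\le e^{-u^2/4}. \tag{7}$$

**Lemma 4.4.** *Let $T$ be an orthogonal involution, $\mathcal A$ a $T$-invariant event, $b>0$ a $T$-invariant function, and $F$ a function with $F\circ T=-F$. Suppose that $|\delta F|\le b(\Xi)$ whenever $\Xi,\Xi'\in\mathcal A$, $T\delta\Xi=-\delta\Xi$ and $\|\delta\Xi\|\le u$. Then $\mathsf P(\mathcal A,\ |F|>b)\le2e^{-u^2/8}$.*

*Proof.* Condition on the component of $\Xi$ fixed by $T$. In the remaining variables, $\mathcal A\cap\{F>b\}$ and $\mathcal A\cap\{F<-b\}$ are negatives of each other, so they have equal measure. They are at distance at least $u$. Apply (7). □

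We use three involutions: exchanging two samples of a group, exchanging the two clusters, and reflecting $\mu^\perp$. The second is the one that gives (R2). Along its $(-1)$-eigenspace the leading part of $k$ cancels, so Lemma 4.3 applies with $\vartheta\ll1$. Appendix D carries this out and proves the next lemma.

**Lemma 4.5.** $\mathsf P(\mathcal R_{\lfloor e^\Lambda\rfloor})\ge1-e^{-\Lambda}$.

### 4.6 Frozen Activation Patterns

Now assume the hypotheses of Theorem 3.2. For sharp activations we put $K=(\Lambda\|\mu\|)^C$ and let $\prec$ hide powers of $\Lambda\|\mu\|$. Property (E1) still holds with probability at least $1-e^{-2\Lambda}$.

Suppose that neuron $j$ has slope $s_{ij}=1$ at $x_i$ when $a_j=y_i^\star$, and slope $s_{ij}=\gamma$ otherwise. Put
$$\theta_\pm=\sqrt{\tfrac2m}\sum_{j:\,a_j=\pm1}a_jw_j,\qquad\Theta=(\theta_+,\theta_-),\qquad\Phi_i=\frac1{\sqrt2}\begin{cases}(x_i,\gamma x_i),&y_i^\star=1,\\(\gamma x_i,x_i),&y_i^\star=-1.\end{cases}$$
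Then $f_i=\langle\Theta,\Phi_i\rangle$, and $\Theta$ performs gradient descent with step $\alpha$ on the convex function $F(\Theta)=\frac1n\sum_i\ell(y_i\langle\Theta,\Phi_i\rangle)$.

**Lemma 4.6.** *Let $\Theta(t)$ be gradient descent on $F$ started at $0$. With probability at least $1-2e^{-2\Lambda}$, for all $i$ and all $t\ge0$,*
$$y_i^\star\langle\theta_\pm(t),x_i\rangle\gtrsim\min(\alpha t,1).$$

The proof is in Appendix E.

## 5 PROOF OF MAIN RESULTS

*Proof of Theorem 3.1.* Work on the event of Lemma 4.5. By Lemma 4.2(a), all preactivations lie in $(-\tau,\tau)$, so the trajectory is that of the original network.

*Fitting.* Between consecutive iterates the Hessian of $\hat L$ is $O(1)$, so $\hat L$ decreases. By Lemma 4.2(a,b),
$$t\alpha\hat L(W^{(t)})\lesssim\sum_{s<t}\alpha\hat g(s)=\tfrac12HS(t)\le H\Lambda.$$
Thus $\hat L(W^{(t)})\lesssim t_*/(C_0t)$. The margins differ by $O(1)$, so for $t\ge t_*$ they all exceed any prescribed constant once $C_0$ is large. This proves part 1.

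*Non-laziness.* Put $M=(M_c+M_f)/2$. By Lemma 4.2(d,f), $N\gtrsim1$. So (e) applies and gives $\|V\|_F^2\asymp HM$. Together with (E4), this proves part 3.

*Generalization.* The nuclear norm of $VJV^\top$ is at most $\|V\|_F^2$, so (E3) gives
$$\langle G+sG_\star,VJV^\top\rangle\le(1+1/\Lambda)(1+s^2/2)\|V\|_F^2.$$
Subtract (e) and take $s=\pm C^{-1/2}$. This yields $|\langle G_\star,VJV^\top\rangle|\lesssim C^{-1/2}HM$. By (b) and (f),
$$\sigma_1\langle\theta,\mu\rangle\ge(1-2\eta)M-O(1)-O(C^{-1/2}M)\ge1.$$

Let $B=\frac\varepsilon2WJW^\top$. By Lemma 4.2(a,d), (3) and (R1),
$$\|B\|_F\lesssim\varepsilon\|V\|\|V\|_F+\varepsilon\|\theta\|\|\varphi\|\prec K^{-1/2},\qquad|\operatorname{tr}B|=|Q+\varepsilon\langle\theta,\varphi\rangle|\lesssim K^{-1/5}.$$
Take a fresh point $x=y\mu+z$. We use Gaussian tails, the Hanson–Wright inequality (Vershynin, 2018), (R4) and the bound $\|w_j\|\prec K^{-1/4}\tau$. Outside an event of probability $(m+2)e^{-K^{1/3}}\le e^{-\Lambda}$, they give
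$$\sigma_1|\langle\theta,z\rangle|\le\tfrac13,\qquad|x^\top Bx|\le\tfrac13,\qquad\max_j|\langle w_j,x\rangle|\le\tau.$$
In that case (4) holds for the original network, and $yf_W(x)\ge1/3$. □

*Proof of Theorem 3.2.* With $\Theta(t)$ from Lemma 4.6, let $\tilde w_j=a_j\sqrt{2/m}\,\theta_{a_j}(t)$. These weights follow the gradient recursion with slopes $s_{ij}$, and $f_{\tilde W}(x_i)=\langle\Theta,\Phi_i\rangle$. Define
$$R(t)=\sqrt m\max_j\|w_j-\tilde w_j\|,\qquad I_j=\{i:a_jy_i^\star\langle w_j,x_i\rangle\le0\}.$$
Then $R(0)\le2\alpha$. Since $\sigma$ is Lipschitz, $\|f_W-f_{\tilde W}\|_n\lesssim\|\mu\|R$. Hence
$$R^+\le(1+O(\alpha\|\mu\|^2))R+\alpha\max_j\|e_j\|,\qquad e_j=\frac1n\sum_{i\in I_j}\lambda_i\big(\sigma'(\langle w_j,x_i\rangle)-s_{ij}\big)x_i. \tag{8}$$

*A uniform bound on $e_j$.* Let $\Psi(w)=\frac1n\sum_iy_i\operatorname{sign}(\langle w,x_i\rangle)x_i$. Pair each sample with one whose labels $(y^\star,y)$ are both opposite. The vectors $y_i^\star x_i$ are i.i.d., and exchanging them within a pair negates that pair's contribution to $\Psi$. We may therefore multiply the contributions by independent random signs. Given the sample, there are at most $O(n)^p$ sign patterns of $(\langle w,x_i\rangle)_i$. Hoeffding's inequality, (E1) and a net of the sphere give $\sup_w\|\Psi(w)\|\prec\rho^{-1/2}$, outside an event of probability $O(e^{-2\Lambda})$. With the same probability $y_i^\star\langle\mu,x_i\rangle>0$ for all $i$, so that $s_{ij}=\sigma'(\langle a_j\mu,x_i\rangle)$.

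For $t\le p$ we have $\sqrt m\|w_j\|\prec\alpha p$, so $\|\lambda-y/2\|_n\prec1/p$. Therefore
$$e_j=\tfrac{1-\gamma}4\big(\Psi(w_j)-\Psi(a_j\mu)\big)+O_\prec(1/p)=O_\prec(K^{-1/2}).$$
Let $t_1=\lceil\sqrt K\rceil$. By (8), $R(t)\prec K^{-1/2}\alpha t$ for $t_1\le t\le p$. In particular $R(t_1)\prec\alpha$.

*A sparse bound on $e_j$.* Let $t_1\le t\le p$. If $i\in I_j$, Lemma 4.6 gives $\sqrt m|\langle w_j-\tilde w_j,x_i\rangle|\gtrsim\alpha t$. By (E1),
$$|I_j|(\alpha t)^2\lesssim R^2\big(p+\Lambda\|\mu\|^2|I_j|\big).$$
Since $R/(\alpha t)\prec K^{-1/2}$, it follows that $|I_j|\lesssim p\,(R/\alpha t)^2$. Applying (E1) again,
$$\|e_j\|\lesssim\frac{\sqrt{p|I_j|}}n\lesssim\frac R{\alpha t\rho}.$$
Now (8) gives $R(p)\le R(t_1)\exp O\big(\|\mu\|^2/p+\rho^{-1}\log p\big)\prec\alpha$.

*All later times.* At $t=p$ we have $\sqrt m|\langle w_j-\tilde w_j,x_i\rangle|\prec\alpha\sqrt p$, which is much smaller than $\alpha p$. So every $I_j$ is empty. While this remains true, differences between neurons of the same sign stay constant, and their averages perform gradient descent on $F$. That map is nonexpansive, since $F$ is convex and $O(\|\mu\|^2)$-smooth. Hence $R(t)\lesssim R(p)$, and Lemma 4.6 keeps the $I_j$ empty. By induction they are empty for all $t\ge p$.

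Consequently each term $y_i^\star a_j\sigma(\langle w_j,x_i\rangle)$ is nonnegative, and it is positive when $a_j=y_i^\star$. □

## 6 CONCLUSION

On a balanced, normalized Gaussian mixture with $p\ll n\ll p^2$, a rounded ReLU network trained from small initialization overfits benignly with a nearly minimal number of parameters. With a sharp corner and an initialization on the scale of one step, no width leads to interpolation.

Theorem 3.1 does not cover $n\ge p^2$, the limit $t\to\infty$, flips chosen after seeing the inputs, or activations such as softplus that are only approximately quadratic near zero. It also does not cover the isotropic mixture with a large mean, where $G$ has outlying eigenvalues. For sharp activations, it remains open whether some initialization between that of Theorem 3.2 and the lazy scale gives benign overfitting at $mp\gg n$.

## A PROOF OF LEMMA 4.1

We use the standard bounds for Gaussian matrices and sample covariances (Vershynin, 2018). Each property below fails with probability $O(e^{-3\Lambda})$.

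**(E1).** The first assertion is covariance concentration. For a fixed $I$, the matrix $(z_i)_{i\in I}$ has norm at most $\sqrt p+\sqrt{|I|}+u$ with probability at least $1-e^{-u^2/2}$. Take $u^2=10\Lambda|I|$ and sum over $I$.

**(E2).** Fix $I$ and the signs. With probability at least $1/2$, the matrix $X_I=(x_i)_{i\in I}$ satisfies
$$\|X_I\|\lesssim\sqrt{|I|},\qquad\Big\|\sum_I\xi_i(x_ix_i^\top-\mathsf Ex_ix_i^\top)\Big\|\lesssim\sqrt{p|I|}.$$
By (7), with probability at least $1-2e^{-5\Lambda|I|}$, our $X_I$ is within Frobenius distance $u=\sqrt{20\Lambda|I|}$ of such a matrix. Let $B_1$ be the centered sum for that matrix. The remainder has Frobenius norm $O(u\sqrt{|I|}+u^2+\kappa^2|I|)=O(\Lambda|I|)$. There are at most $(2n)^{|I|}$ signed sets of each size, so a union bound applies.

**(E3).** Pair each $i$ with an index $i^\dagger$ whose labels $(y^\star,y)$ are both opposite. Fix $\xi\in\operatorname{span}(y,y^\star)$ with $\|\xi\|_n=1$. Then $\xi_{i^\dagger}=-\xi_i$. For $y_i^\star=1$, the vectors
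$$q_i=\frac{x_i+x_{i^\dagger}}{\sqrt2}\sim\mathcal N(0,\Sigma),\qquad c_i=\frac{x_i-x_{i^\dagger}}{\sqrt2}\sim\mathcal N(\sqrt2\mu,\Sigma)$$
are independent, and $nA_\xi=\sum_{y_i^\star=1}\xi_i(q_ic_i^\top+c_iq_i^\top)$.

Given the $c_i$, the matrix $\sum\xi_iq_ic_i^\top$ has the law of $\Sigma^{1/2}ZT^{1/2}$. Here $Z$ is a $p\times p$ standard Gaussian matrix and, with high probability,
$$T=\sum\xi_i^2c_ic_i^\top=\tfrac n2\big(\Sigma+2\mu\mu^\top+O(\rho^{-1/2})\big).$$
Let $P=I-\mu\mu^\top$ and $P_1=P+\sqrt2\mu\mu^\top$. Up to $O(K^{-1/2})$ in operator norm, $\frac{\sqrt\rho}2A_\xi$ therefore equals
$$\frac1{2\sqrt p}\cdot\frac{PZP_1+P_1Z^\top P}{\sqrt2}.$$
This is a GOE matrix with spectral edges $\pm1$, with its $(\mu,\mu)$ entry deleted. Restoring the entry costs $O(\Lambda/\sqrt p)$. The GOE norm is at most $1+K^{-1/2}$ with probability at least $1-2e^{-cp/K}$. A $1/K$-net of the circle of vectors $\xi$ gives (E3).

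**(E4).** The upper bounds are Gaussian tail bounds. For the lower bound we use two facts about the GOE. Its expected spectral distribution is within Kolmogorov distance $O(p^{-1/4})$ of the semicircle law (Bai, 1993). The spectral average of an $L$-Lipschitz function deviates from its mean by $s$ with probability at most $2e^{-cp^2s^2/L^2}$ (Guionnet and Zeitouni, 2000).

With Weyl's inequality, these show that $\Pi_\pm$ has rank $\gtrsim\Lambda^{-3/2}p$. Given the data, $\|\Pi_\pm V_\pm(0)\|_F^2/\omega^2$ is chi-squared with $(m/2-1)\operatorname{rank}\Pi_\pm$ degrees of freedom. It therefore exceeds $mp/\Lambda^2$ with the required probability. □

## B PROOF OF LEMMA 4.2

We argue by induction on time. Suppose that, up to some time not exceeding $t$,
$$N\le2\Lambda^5,\qquad\|\theta\|+\|\varphi\|\le2\Lambda^7,\qquad M_c+M_f\ge-1. \tag{9}$$
This holds at time $0$, where (E4) gives $|f_i|\prec m^{-1/2}+\varepsilon$. We prove the lemma up to that time, together with (9) with its right sides halved. One step changes $\log N$ and the other two quantities by $O(\alpha)$, so (9) then extends by one step.

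**Basic bounds.** From (9) and $N(0)\gtrsim e^{-2\Lambda}$ we get $S\le2\Lambda$. By (3), $(\nu/\tau)^2\asymp N\varepsilon\sqrt\rho\prec K^{-1/2}$, so (R3) gives $|\langle w_j,x_i\rangle|\prec K^{-1/4}\tau$. By (E1), the same bound holds for $\|w_j\|$, and hence $\varepsilon\|W\|_F\le1$. By (R1), $|\lambda_i|\lesssim\hat g$, which gives $\|w_j^+-w_j\|\lesssim\alpha\hat g/\sqrt m$. By (R2) and (E3), $\|A\|\lesssim\hat g/\sqrt\rho$.

For $\xi\in\operatorname{span}(y,y^\star)$ with $\|\xi\|_n\lesssim1$, we have
$$\langle\xi,f\rangle_n=\sigma_1\langle\theta,b_\xi\rangle+\tfrac\varepsilon2\langle A_\xi,WJW^\top\rangle,\qquad\|b_\xi-\langle\xi,y^\star\rangle_n\mu\|+\|A_\xi\|\lesssim\rho^{-1/2}. \tag{10}$$
Taking $\xi=\psi$ and $\xi=y^\star$ proves (f).

**The linear part equilibrates.** Both $M_c$ and $M_f$ have the form (10). Their increments are therefore $\sigma_1\langle\theta^+-\theta,\mu\rangle$ and its negative, up to $O(\alpha\hat g/\sqrt\rho)$. By (5) and (E1),
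$$\langle\theta^+-\theta,\mu\rangle=\alpha\sigma_1\beta+O(\alpha\hat gK^{-1/4}).$$
Put $B=\log\frac{(1-\eta)g(M_c)}{\eta g(M_f)}$. Since $\log g$ is 1-Lipschitz, (R1) gives
$$\beta=\big((1-\eta)g(M_c)+\eta g(M_f)\big)\tanh(B/2)+O(K^{-1/5}\hat g),$$
and the factor in front of $\tanh$ is $\asymp\hat g$. Now $(\log g)'(u)=-g(-u)$, and $g(-M_c)+g(-M_f)\asymp1$ by (9). Hence
$$B^+=B-\mathsf a\big(\tanh(B/2)+O(K^{-1/5})\big),\qquad\mathsf a\asymp\alpha\hat g.$$
Since $B(0)=O(1)$, it follows that $B=O(1)$ throughout. Together with $M_c+M_f\ge-1$, this proves (b).

It also follows that $|B^+|\le(1-c\alpha\hat g)|B|+O(\alpha\hat gK^{-1/5})$. Summing over time gives
$$\sum\alpha|\beta|\lesssim1+K^{-1/5}\sum\alpha\hat g.$$
Since $\alpha\varepsilon A_{\lambda^\flat}=hG+2\alpha\beta G_\star/H$, this bound and (R2) prove (c).

**The power iteration.** By (c), (E3) and $S\le2\Lambda$,
$$\prod_{s_1\le s<s_2}\big(1+\alpha\varepsilon\|A\|+2\alpha\varepsilon|\bar\lambda|\big)\lesssim\frac{\nu(s_2)}{\nu(s_1)}. \tag{11}$$
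Replacing the factors $I\pm\alpha\varepsilon A$ by $e^{\pm hG}$ one at a time gives
$$\Big\|\prod(I\pm\alpha\varepsilon A)-e^{\pm SG}\Big\|\prec K^{-1/6}e^S. \tag{12}$$
These two estimates and (E4) prove (d).

Let $Z(s)=\|e^{sG}V_+(0)\|_F^2+\|e^{-sG}V_-(0)\|_F^2$. This function is log-convex, and (E4) gives $Z(S)/Z(0)\gtrsim\Lambda^{-2}e^{2S}$. Therefore
$$\frac{Z'(S)}{2Z(S)}\ge1-O\Big(\frac{\log\Lambda}S\Big).$$
By (12) and (d), the left side equals $\langle G,VJV^\top\rangle/\|V\|_F^2+O_\prec(K^{-1/6})$. If $N\ge K^{-1/2}$, then $S\gtrsim\log K=C\log\Lambda$. This proves (e).

**Closing the induction.** By (e) and (f), $M_c+M_f\ge-1/2$. When $N\ge\Lambda^4$, parts (b), (d), (e) and (f) show that all margins are $\gtrsim\Lambda^2$, so $h\le e^{-c\Lambda^2}$. There are at most $e^\Lambda$ such steps, and hence $N\le2\Lambda^4$. By (f) and (R4), $\|\theta\|\lesssim\Lambda^4$. Finally, (5) gives $\|\varphi\|\lesssim1+S\Lambda^4\lesssim\Lambda^5$. □

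## C PROOF OF LEMMA 4.3

**Lemma C.1.** *On $\mathcal R_t$, up to time $t$, every $\xi\in\mathbb R^n$ satisfies*
$$\|(A_\xi-\bar\xi I)V\|_F\prec\sqrt m\,\nu\,\|\xi\|_n/\sqrt\rho.$$

*Proof.* First let $\xi$ be a sign vector on a set $I$, extended by zero. We claim that
$$\Big\|\sum_I\xi_i(x_ix_i^\top-I_p)V\Big\|_F\prec\sqrt{p|I|}\,\sqrt m\,\nu.$$
For $|I|\le p$, use $\|(x_i)_{i\in I}\|\prec\sqrt p$ from (E1) and $\|V^\top x_i\|\prec\sqrt m\nu$ from (R3). For $|I|\ge p$, use (E2), Lemma 4.2(d) and $|I|/\sqrt r\le\sqrt{p|I|}$.

A Euclidean unit vector $\xi$ equals $\int_0^1\operatorname{sign}(\xi)\mathbf 1_{|\xi|>s}\,ds$. The sets $I_s=\{i:|\xi_i|>s\}$ satisfy $\sqrt{|I_s|}\le\min(\sqrt n,1/s)$, and this bound has integral $O(\log n)$. Integrating the claim proves the lemma. □

**Setup.** We use induction on $t$, through only one consequence of the conclusion at time $t-1$: that $\|\delta f\|_n\le K^{-1/3}$ up to time $t$. This follows because $d\prec K^{-1/2}$ and one step changes $f$ by $O(\alpha)$ in $\|\cdot\|_n$. It also holds at time $0$.

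By (R1), corresponding margins of the two runs then differ by $O(K^{-1/5})$. Thus $\hat g'/\hat g=1+O(K^{-1/5})$ and $\nu'\asymp\nu$. By the mean value theorem,
$$\delta\lambda_i=-D_i\,\delta f_i,\qquad D_i\asymp\hat g,\qquad\|b_D\|\lesssim K^{-1/5}\hat g. \tag{13}$$
The last bound holds because $D$ is constant, up to $O(K^{-1/5}\hat g)$, on the clean samples and on the flipped samples, and the inputs in each of these two sets have mean $O(\rho^{-1/2})$.

Write $\delta A=A_{\delta\lambda}+E$, where $A_{\delta\lambda}$ uses the unprimed inputs and
$$E=\frac1n\sum_i\lambda_i'(x_i\delta x_i^\top+\delta x_ix_i'^\top),\qquad\|E\|_F\lesssim\frac{\hat gu}{\sqrt n}\le\hat gK^{1/4}d. \tag{14}$$
For any vector $w$,
$$\|\delta A\,w\|\lesssim\hat g\|\delta f\|_n\max_i|\langle w,x_i\rangle|+\|E\|\|w\|. \tag{15}$$
Taking maxima over the times up to $t$, put
$$\Delta=d+\max\big(\|\delta f\|_n+\|\delta\theta\|+|\delta Q|\big),\qquad Y=\max\frac{N\|\delta V\|_F}{\sqrt m\nu}.$$
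Initially $\|\delta W\|_F\le\omega u\le\sqrt m\,\nu(0)\,d\le d$. We will repeatedly use $\sum\alpha\varepsilon\hat g=\sqrt\rho\,S/2\prec\sqrt\rho$.

**Step 1: slow variables.** We have $\delta\varphi^+=\delta\varphi+\alpha\varepsilon(A'\delta\theta+\delta A\,\theta)$. By (15) and (R3),
$$\|\delta\varphi\|\prec\sqrt\rho\,\big(\Delta+\max\|E\|/\hat g\big),\qquad\text{so}\qquad\varepsilon\|\delta\varphi\|\prec K^{-1/4}\Delta. \tag{16}$$

Next we factor the scalar part out of the recursion for $V$. Let
$$\tilde A_\pm=\frac{A-\bar\lambda I}{1\pm\alpha\varepsilon\bar\lambda},\qquad\tilde V_\pm(s)=\frac{V_\pm(s)}{\prod_{s'<s}(1\pm\alpha\varepsilon\bar\lambda(s'))}.$$
Then $\tilde V_\pm^+=(I\pm\alpha\varepsilon\tilde A_\pm)\tilde V_\pm$, and the product is $\asymp1$ by Lemma 4.2(c). Lemma C.1, (14) and $\|V\|\lesssim\nu\sqrt{m/r}$ give
$$\|\delta\tilde A_\pm\,V_\pm\|_F\prec\hat g\sqrt m\,\nu\Delta/\sqrt\rho. \tag{17}$$
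Iterating $\delta\tilde V_\pm^+=(I\pm\alpha\varepsilon\tilde A_\pm')\delta\tilde V_\pm\pm\alpha\varepsilon\,\delta\tilde A_\pm\tilde V_\pm$ and using (11), we get $\|\delta\tilde V_\pm\|_F\prec\sqrt m\nu\Delta$.

Put $U_\pm=V_\pm/\|V_\pm\|_F$ and $\varpi=\|V_+\|_F\|V_-\|_F$. The scalar factors cancel in $U_\pm$. They enter $\varpi$ only through $\prod(1-\alpha^2\varepsilon^2\bar\lambda^2)$, whose logarithm differs between the runs by at most $\Delta$. By Lemma 4.2(d),
$$\|\delta U_\pm\|_F+|\delta\log\varpi|\prec\Delta. \tag{18}$$

The remaining coordinate is $\chi=\delta\log(\|V_+\|_F/\|V_-\|_F)$. The increment of $\log\|V_\pm\|_F$ is
$$\log(1\pm\alpha\varepsilon\bar\lambda)+\log\|(I\pm\alpha\varepsilon\tilde A_\pm)U_\pm\|_F.$$
Expanding the squared norm and using (17) and (18), we obtain
$$\chi^+=\chi+2\alpha\varepsilon\,\delta\bar\lambda+O_\prec(h\Delta),\qquad|\chi(0)|\prec d. \tag{19}$$
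Also $Q=\varepsilon\varpi\sinh\log(\|V_+\|_F/\|V_-\|_F)$ and $|Q'|\le K^{-1/5}$. By the mean value theorem and (18),
$$\delta Q=\Omega\chi+O_\prec(K^{-1/5}\Delta),\qquad\text{where }\Omega>0\text{ and }\sqrt\rho N\prec\Omega\prec\sqrt\rho N. \tag{20}$$
Hence $N|\chi|\prec\Delta/\sqrt\rho$. Since $\|\delta V\|_F\prec\sqrt m\nu(\Delta+|\chi|)$ and $N$ is increasing,
$$Y\prec\big(N(t)+\rho^{-1/2}\big)\Delta. \tag{21}$$

**Step 2: fast variables.** Put $\Gamma=d+Y+K^{-1/5}\Delta$. We claim that
$$\delta f_i=\sigma_1\langle\delta\theta,x_i\rangle+\delta Q+R_i,\qquad\|R\|_n\prec\Gamma. \tag{22}$$
The term $\sigma_1\langle\theta',\delta x_i\rangle$ contributes $O(d)$ to $\|R\|_n$, by (R4). The term $\varepsilon\,\delta(\langle\theta,x_i\rangle\langle\varphi,x_i\rangle)$ contributes $O_\prec(K^{-1/4}\Delta)$, by (R3) and (16). With $\pi_i=V^\top x_i$,
$$\delta(\pi_i^\top J\pi_i)=x_i^\top VJ\,\delta V^\top x_i+x_i'^\top V'J\,\delta V^\top x_i'+\pi_i^\top JV'^\top\delta x_i+\pi_i'^\top JV^\top\delta x_i,$$
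while $2\delta Q/\varepsilon=\langle VJ,\delta V\rangle+\langle V'J,\delta V\rangle$. After these two traces are subtracted, the first two terms have $\|\cdot\|_n$-norm $O_\prec(\sqrt m\nu\|\delta V\|_F/\sqrt\rho)$, by the dual form of Lemma C.1 in each run. Multiplied by $\varepsilon$, this is $O_\prec(Y)$. The last two terms, multiplied by $\varepsilon$, are $O_\prec(\sqrt{\rho/r}\,\|\delta x_i\|)$, which contributes $O_\prec(d)$. This proves (22).

By (5), $\delta\theta^+=\delta\theta+\alpha\sigma_1(b_{\delta\lambda}+k)+\alpha\varepsilon\,\delta(A\varphi)$. Using (6), (13), (15), (16) and (22),
$$\delta\theta^+=(I-\alpha\sigma_1^2A_D)\delta\theta+O_\prec(\alpha\hat g\Gamma).$$
All eigenvalues of $A_D$ are $\asymp\hat g$, so $\|\delta\theta\|\prec\Gamma$.

In the same way, $\delta\bar\lambda=-\bar D\,\Omega\chi+O_\prec(\hat g\Gamma)$. Thus (19) becomes
$$\chi^+=(1-\mathsf a)\chi+O_\prec(\sqrt\rho\,h\Gamma),\qquad\Lambda^{-C'}h\rho N\le\mathsf a:=2\alpha\varepsilon\bar D\Omega\le1,$$
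for a fixed exponent $C'$. This gives $|\chi|\prec\sqrt\rho\,\Gamma$ at all times. So $Z:=\sqrt\rho N|\chi|$ satisfies $Z\prec\Gamma$ as long as $\rho N\le12\Lambda^{C'}$.

Once $\rho N\ge6\Lambda^{C'}$, we have $\mathsf a\ge6h$. Since $N^+=e^{2h}N$,
$$Z^+\le(1-\mathsf a/2)Z+O_\prec(\mathsf a\Gamma).$$
Hence $Z\prec\Gamma$ at all times, and $|\delta Q|\prec\Gamma$ by (20). With (22) we obtain $\Delta\prec\Gamma$. Absorbing the term $K^{-1/5}\Delta$ gives
$$\Delta\prec d+Y. \tag{23}$$

**Step 3: the memorization phase.** By (21) and (23), there is a fixed exponent $C''$ such that $\Delta+Y\prec d$ whenever $N(t)\le\Lambda^{-C''}$. Otherwise let $t_1$ be the last time at which $N\le\Lambda^{-C''}$. On $[t_1,t]$ we have $1\prec N\prec1$, and therefore
$$\sum_{t_1\le s<t}h\lesssim\log\Lambda,\qquad H\prec m\nu^2\prec H,\qquad\|W\|+\|W'\|\prec K^{-1/4}\sqrt{H/\rho}. \tag{24}$$
The case already proved, together with (16) and (3), gives $\|\delta W(t_1)\|_F^2\prec Hd^2$.

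On this interval we use the convexity of $\ell$. Let $P_i=\frac12(W^\top x_i+W'^\top x_i')\in\mathbb R^m$, so that $\|P_i\|\prec\sqrt H$. For a matrix $U=(u_j)_j$ define
$$(\mathcal JU)_i=\frac1{\sqrt m}\sum_ja_j\sigma'(P_{ij})\langle u_j,x_i\rangle.$$
This operator has norm $O(1)$ from $\|\cdot\|_F$ to $\|\cdot\|_n$. Because $\sigma$ is quadratic, we have exactly
$$\delta f=\mathcal J\delta W+q,\qquad q_i=\sigma_1\langle\theta',\delta x_i\rangle+\varepsilon P_i^\top JW'^\top\delta x_i.$$
By (R4) and (24), $\|q\|_n\prec d$. Viewing $D$ as a diagonal matrix and subtracting the two updates gives
$$\delta W^+=\big(\delta W-\alpha\mathcal J^*D\,\delta f\big)+\frac{\alpha\sigma_1}{\sqrt m}ka^\top+\alpha F,$$
$$F=\frac\varepsilon2\Big[(A+A')\delta W+E(W+W')+\frac1n\sum_i\delta\lambda_ix_i\delta x_i^\top W'\Big]J.$$

We bound the three parts in turn. Since $\alpha\|\mathcal J\|^2\max_iD_i\le1$,
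$$\|\delta W-\alpha\mathcal J^*D\delta f\|_F^2\le\|\delta W\|_F^2-\alpha\langle D\delta f,\delta f\rangle_n+2\alpha\langle D\delta f,q\rangle_n\le\|\delta W\|_F^2+\alpha\langle Dq,q\rangle_n.$$
The term containing $k$ pairs only with the $\theta$-component of this matrix, which has norm $O(\Delta)$. By (6), the sum of the first two parts therefore has squared norm at most $\|\delta W\|_F^2+O_\prec(\alpha\hat g\,d\Delta)$.

The matrix $\frac1n\sum_i\delta\lambda_ix_i\delta x_i^\top$ obeys the same bound (14) as $E$. So (24) gives
$$\alpha\|F\|_F\le O(h)\|\delta W\|_F+O_\prec(h\sqrt H\,d).$$
Combining these estimates with $\alpha\hat g=hH/2$ and $(x+y)^2\le(1+h)x^2+(1+1/h)y^2$, we get
$$\|\delta W^+\|_F^2\le(1+O(h))\|\delta W\|_F^2+O_\prec(hH\,d\Delta).$$
By (24), $\|\delta W\|_F^2\prec Hd\Delta$ on $[t_1,t]$, so $Y\prec\sqrt{d\Delta}$. Now (23) gives $\Delta\prec d$, and then $Y\prec d$. □

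## D PROOF OF LEMMA 4.5

On $\mathcal E$, the initial outputs and $Q$ are $O_\prec(m^{-1/2}+\varepsilon)=O_\prec((K\rho)^{-1/2})$. Hence so is $\|\lambda-\lambda^\flat\|_\infty$. With (E4), this shows that the initial iterate is regular.

At a regular iterate, one step changes each $f_i$ by $O(p^{-3/2})$ and each $\lambda_i$ by $O(\hat gp^{-3/2})$. It changes $\theta$, $\varphi$, $Q$ and $v_j/\nu$ by $O(p^{-2})$. Consequently, if $\mathcal R_t$ holds and (R1)–(R4) hold at time $t$ with their right sides halved, then $\mathcal R_{t+1}$ holds.

It therefore suffices to show, for each $t\le e^\Lambda$, that the halved conditions fail on $\mathcal R_t$ with probability at most $e^{-3\Lambda}$. We apply Lemma 4.4 with $\mathcal A=\mathcal R_t$. Gradient descent is equivariant under each of the three involutions below, and each of them preserves $\mathcal R_t$, $\hat g$, $\nu$, $\|\theta\|$ and $\|\varphi\|$.

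**Exchanging two samples.** Let $T$ exchange $\zeta_i$ and $\zeta_l$, where $i$ and $l$ belong to the same group. Take $u=\Lambda$ and $\vartheta=K^{-1/4}$. If $T\delta\Xi=-\delta\Xi$, only these two inputs differ. Hence $\|k\|\lesssim\hat g'u/n$, so Lemma 4.3 applies, and $\|E\|\lesssim\hat g\sqrt p\,u/n\lesssim\hat gd$.

We have $\delta v_j^+=(I+\alpha\varepsilon a_jA')\delta v_j+\alpha\varepsilon a_j\delta A\,v_j$. Together with (11), (15) and (16), this gives
$$\|\delta\theta\|+\|\delta\varphi\|+\|\delta v_j\|/\nu\prec\sqrt\rho\,d\prec K^{-1/4}/\sqrt p.$$
Therefore
$$|\delta\langle v_j,x_i\rangle|\lesssim\Lambda\nu,\qquad|\delta\langle\theta,x_i\rangle|+|\delta\langle\varphi,x_i\rangle|\lesssim\Lambda(1+\|\theta\|+\|\varphi\|).$$
Moreover, by (4), (R3), (R4) and Lemma 4.3,
$$|\delta f_i|\prec K^{-1/4}+\varepsilon\sqrt m\,\nu\big(\sqrt p\,\|\delta V\|_F+\|V'\|\big)\prec K^{-1/4}+\sqrt n\,d+\sqrt{\rho/r}\prec K^{-1/4}.$$
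The same bounds hold for $l$.

The statistics $f_i-f_l$ and $\langle w,x_i-x_l\rangle$, for $w\in\{\theta,\varphi,v_1,\dots,v_m\}$, are odd under $T$. By Lemma 4.4 they obey the bounds just found for their increments. This holds for all of them at once, outside probability $2n^2(m+3)e^{-\Lambda^2/8}$. The average of $\langle w,x_l\rangle$ over a group is $O(\|w\|)$, so the halved (R3) follows. We also learn that the margins within a group differ by $O_\prec(K^{-1/4})$.

**Exchanging the clusters.** Use the pairing $i\mapsto i^\dagger$ of Appendix A, and pair the neurons so that $a_{j^\dagger}=-a_j$. Let $T$ replace $\zeta_i$ by $-\zeta_{i^\dagger}$ and $w_j^{(0)}$ by $-w_{j^\dagger}^{(0)}$. It sends $(x_i,f_i,\lambda_i)$ to $-(x_{i^\dagger},f_{i^\dagger},\lambda_{i^\dagger})$, sends $Q$ to $-Q$, and fixes $\lambda^\flat$.

If $T\delta\Xi=-\delta\Xi$, then $\delta x_{i^\dagger}=\delta x_i$. Since $\lambda^\flat_{i^\dagger}=-\lambda^\flat_i$ in either run,
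$$k=\frac1n\sum_i(\lambda_i'-\lambda_i'^\flat)\,\delta x_i.$$
By (R1), $\|\lambda'-\lambda'^\flat\|_\infty\lesssim K^{-1/5}\hat g'$. So Lemma 4.3 applies with $u=\Lambda\sqrt p$ and $\vartheta=K^{-1/5}$, which gives $d=\Lambda K^{-1/5}/\sqrt\rho$.

The following statistics are odd under $T$: the quantity $Q$, the difference between the average margins of a group and of its paired group, the mean $\bar\lambda$, and
$$F_v=\frac1n\sum_i(\lambda_i-\lambda_i^\flat)\min\big(\langle v,x_i\rangle^2,\Lambda^2\big),\qquad\|v\|=1.$$
The first two have increments $O_\prec(d)$. For the others,
$$|\delta\bar\lambda|+|\delta F_v|\lesssim\Lambda^2\|\delta\lambda\|_n+K^{-1/5}\hat g\,\Lambda u/\sqrt n\prec\hat gd.$$
Lemma 4.4 bounds the statistics themselves by the same quantities. This holds for all $v$ in a $1/4$-net of the sphere, outside probability $O(9^pe^{-\Lambda^2p/8})$. Combined with the bound within groups, it proves the halved (R1).

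It remains to remove the truncation in $F_v$. For $I=\{i:\langle v,x_i\rangle^2>\Lambda^2\}$, (E1) gives
$$\Lambda^2|I|\le\sum_I\langle v,x_i\rangle^2\lesssim p+\Lambda|I|,$$
so the middle sum is $O(p)$. Thus $v^\top(A-A_{\lambda^\flat})v=F_v+O(K^{-1/5}\hat g/\rho)$. Passing from the net to the sphere,
$$\|A-A_{\lambda^\flat}\|+|\bar\lambda|\prec K^{-1/5}\hat g/\sqrt\rho,$$
which implies the halved (R2).

**Reflecting $\mu^\perp$.** Let $T$ apply $2\mu\mu^\top-I$ to every $\zeta_i$ and every $w_j^{(0)}$. Condition (6) always holds with $\vartheta=1$, and we take $u=\Lambda\sqrt p$. For a unit vector $v\perp\mu$, the statistic $\langle\theta,v\rangle$ is odd and has increments $O_\prec(\rho^{-1/2})$. Lemma 4.4 and a net give $\|(I-\mu\mu^\top)\theta\|\prec K^{-1/2}$. Since $\kappa|\langle\theta,\mu\rangle|\prec1/K$, the halved (R4) follows.

The exceptional probabilities add up to at most $e^{-3\Lambda}$. Summing over $t\le e^\Lambda$ and using Lemma 4.1 completes the proof. □

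## E PROOF OF LEMMA 4.6

Put $s(t)=\min(\alpha t,1)$. We work on (E1) and on the event that $|\langle z_i,\mu\rangle|\le\kappa\Lambda\|\mu\|\le\|\mu\|^2/C$ for all $i$.

Replace $\ell$ by its $C^2$ quadratic continuation outside $[-L,L]$, where $L=2\log(1/\eta)+2$. The Hessian of $F$ then has eigenvalues between $c$ and $O(\|\mu\|^2)$. This uses $\Sigma+\mu\mu^\top\succeq I$ and the linear independence of $(1,\gamma)$ and $(\gamma,1)$. The same bounds hold after deleting one summand of $F$. So the gradient maps are $(1-c\alpha)$-contractions. In particular, two runs from $0$ stay within $O(b\,s(t))$ of each other if their gradient fields differ by at most $b$ along one of them.

**The population run.** Let $\Theta^\circ(t)$ be gradient descent on $\mathsf EF$. By rotational symmetry about $\mu$ and the symmetry between the clusters, both of its blocks equal
$$\theta^\circ(t)=\frac{\sqrt2\,M(t)}{(1+\gamma)\|\mu\|^2}\,\mu.$$
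Here $M(t)$ performs gradient descent, with step $\asymp\alpha\|\mu\|^2$, on
$$M\mapsto\mathsf E\big[(1-\eta)\ell(M\xi)+\eta\ell(-M\xi)\big],\qquad\xi\sim\mathcal N(1,\kappa^2/\|\mu\|^2).$$
This function is strongly convex, and its minimizer is $\log\frac{1-\eta}\eta+O(1/C)$. So $M(t)$ increases to the minimizer, and $M(t)\gtrsim s(t)$. Consequently $y_i^\star\langle\theta^\circ,x_i\rangle\gtrsim s(t)$ for all $i$.

**Leaving one sample out.** Let $\Theta^{(i)}$ be the run with summand $i$ deleted, and let $t_2=\lceil\Lambda^2/\alpha\rceil$. At each deterministic point $\Theta^\circ(t)$, Bernstein's inequality and a net give $\|\nabla F-\nabla\mathsf EF\|\prec\rho^{-1/2}$, outside probability $e^{-p}$. Deleting a summand changes the gradient at that point by $O(\sqrt p/n)$. A union bound yields
$$\|\Theta-\Theta^\circ\|+\|\Theta^{(i)}-\Theta^\circ\|\prec\rho^{-1/2}s(t)\qquad(t\le t_2).$$

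The run $\Theta^{(i)}$ is independent of $z_i$. So, outside probability $O(nt_2e^{-\Lambda^2/2})$,
$$|\langle\theta_\pm^{(i)}-\theta^\circ,x_i\rangle|\prec\rho^{-1/2}s(t)\qquad\text{for all }i\text{ and all }t\le t_2.$$
The gradient of summand $i$ along $\Theta^{(i)}$ is therefore $O(\sqrt p/n)$, and $\|\Theta-\Theta^{(i)}\|\lesssim s(t)\sqrt p/n$. Since $\|x_i\|\lesssim\sqrt p$,
$$|\langle\theta_\pm-\theta^\circ,x_i\rangle|\prec\rho^{-1/2}s(t). \tag{25}$$
After time $t_2$, both $\Theta$ and $\Theta^\circ$ move by a total of $O(\|\mu\|e^{-c\Lambda^2})\le n^{-2}$. Hence (25) holds for all $t$.

By (25), $|\langle\Theta,\Phi_i\rangle|\le L$ at all times, so the modification of $\ell$ never affects the run. The lemma follows from (25) and the lower bound for $\theta^\circ$. □
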